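# Conditional moments of an exploding Duffing system driven by coloured noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scalar Duffing system $\beta\dot x_t=-\alpha x_t+ax_t^3-x_t\xi_t$, observed through $dz_t=x_tdt+d\eta_t$, has served as a test problem for filtering with coloured noise. For $a,\beta>0$ its state can explode. This paper determines when the conditional moments, given the observations and survival, have a stochastic evolution at all. The input $\xi$ may be any continuous Gaussian process. The initial state is positive and satisfies a mild density condition. Put $\gamma^2=\beta/(2a\varphi_\eta)$, where $\varphi_\eta$ is the intensity of the observation noise. Before the explosion, the conditional moment of order $q>0$ is a semimartingale if and only if

$$\gamma\ge\sqrt2+\sqrt q,$$

and it then obeys the exact moment equation. For $\gamma\le\sqrt2-\sqrt q$ it is continuous but not a semimartingale. Between these values, provided $q<2+\gamma^2$, it is almost surely finite at each fixed time, yet infinite on a dense random set of times whose Hausdorff dimension is computed. The growth exponents at the explosion are also found. Finally, for $\gamma\ge4$ and weak, non-zero colour, the second-order filter proposed for this system converges almost surely to finite values as the state explodes.

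**Key words**: conditional moment, Duffing system, Ornstein-Uhlenbeck process, Kushner equation, explosion, Gaussian multiplicative chaos, second-order filter.

## 1. Introduction

Many practical non-linear filters are built from the evolution equations of the conditional moments. One writes the exact equations for the mean and the variance, and then closes them by an approximation (Kushner 1967; Jazwinski 1970). Rigorous derivations of the exact equations rest on sufficient integrability conditions, see Fujisaki *et al.* (1972), Bain and Crisan (2009) and Cass *et al.* (2014).

Nagarsheth, Bhatt and Sharma (2019), cited below as NBS, carried this programme over to weakly coloured noise. They tested the resulting second-order filter on a scalar Duffing system driven by the Ornstein-Uhlenbeck (OU) process. In their equation (23), with each of their four parameter sets, the cubic term points outwards. The state therefore explodes at a random time $T$, where it behaves like $(T-t)^{-1/2}$. Its prior second moment, given survival, is infinite at every positive time, and the usual finite-energy condition fails. It is natural to ask whether the conditional moments of this system exist, and whether they obey the equations that the filter is meant to approximate.

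The pairing of a cubic drift with a linear sensor is critical, because the energy of the signal diverges logarithmically. The closest earlier work concerns the detection of such a signal. Davis and Monroe (1984) showed that Brownian motion plus $\varepsilon\sqrt{(t-U)^+}$, with $U$ independent and uniform, is absolutely continuous with respect to Wiener measure for $\varepsilon<2$ and singular for $\varepsilon>\sqrt8$. The likelihood in such a problem is a Gaussian multiplicative chaos in the sense of Kahane (1985). The link between chaos and random shifts is developed by Shamov (2016). A related transition for state estimation on a tree appears in Gerbino *et al.* (2025), and Krapivsky and Meerson (2025) study blow-up times without observations. These works do not treat the paths of conditional moments, and I know of no earlier necessary and sufficient condition for the moment equations of an exploding signal.

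This paper gives such a condition for the Duffing system. It covers every order $q>0$ and includes the boundary cases. The moment is first written as an integral, over scales, of the exponential of a logarithmically correlated field. The boundary cases are handled by the barrier method for branching Brownian motion (Bramson 1978). One of the estimates is a continuum analogue of the boundedness of discounted tree sums studied by Aïdékon *et al.* (2024). A separate argument shows that weak observations destroy the semimartingale property even when the moment remains continuous.

Section 2 classifies the exact conditional moments. Section 3 treats the second-order filter. Section 4 evaluates the thresholds numerically, and Section 5 concludes. Appendix A proves the estimates for the Gaussian field.

## 2. Filtering equations for the exploding Duffing system

Consider the model

$$\dot x_t=-\frac\alpha\beta x_t+\frac a\beta x_t^3-\frac{x_t}{\beta}\xi_t,\qquad dz_t=x_t1_{\{t<T\}}dt+d\eta_t,\qquad z_0=0. \tag{1}$$

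Here $a,\beta>0$, $\alpha\in\mathbb R$, $T$ is the explosion time, and $\eta$ is a Brownian motion with $\operatorname{var}(d\eta_t)=\varphi_\eta dt$. We take $x_0,\xi,\eta$ independent and assume throughout:

**(H1)** $\xi$ has continuous paths, and $\mathbb E\exp(k\max_{[0,t]}|\xi|^{3/2})<\infty$ for all $k,t>0$.

**(H2)** $x_0>0$, and $x_0^{-2}$ has a bounded, continuous, strictly positive density on $(0,\infty)$.

By Fernique's theorem, every continuous Gaussian process satisfies (H1). A lognormal law, or a Gaussian law conditioned to be positive, satisfies (H2).

Divide $x$ and $z$ by $\sqrt{\varphi_\eta}$. The observation noise becomes standard, and

$$\dot x_t=b_tx_t+cx_t^3,\qquad b_t=-\frac{\alpha+\xi_t}{\beta},\qquad c=\frac1{2\gamma^2},\qquad \gamma=\sqrt{\frac{\beta}{2a\varphi_\eta}}. \tag{2}$$

With $m_t=\exp(2\int_0^tb_sds)$ and $A_t=\int_0^tm_sds$, the solution is given by

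$$x_t^2=\frac{\gamma^2m_t}{\gamma^2x_0^{-2}-A_t}. \tag{3}$$

Let $p$ be the density of $\gamma^2x_0^{-2}$. Given $\xi$, the time $T$ has the positive continuous density $p_\xi(\theta)=p(A_\theta)m_\theta$ on $(0,\infty)$, and possibly an atom at infinity. If $\alpha<0$ and $\xi$ is a centred OU process, then $A_\infty=\infty$, so $T<\infty$ almost surely.

Integrals of $C^1$ functions against $z$ are defined by integration by parts, as in Clark (1978). Let $\mathbb E^x$ denote averaging over $(x_0,\xi)$ with $z$ fixed. For $t<T$ put

$$\Lambda_t=\exp\Big(\int_0^tx_sdz_s-\frac12\int_0^tx_s^2ds\Big),$$

and define

$$\rho_t(\phi)=\mathbb E^x[\phi(x_t,b_t)\Lambda_t;\,t<T],\qquad S_t=\rho_t(1),\qquad \pi_t=\rho_t/S_t. \tag{4}$$

By Girsanov's theorem and Bayes' formula, $\pi_t$ is the conditional law given the observations up to $t$ and the event $T>t$.

Let $\mathbb Q$ be Wiener measure for $z$, and let $(\mathcal Z_t)$ be the filtration of $z$. For an event $G$ determined by $z$ on $[0,t]$,

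$$\mathbb P(G,\,T>t)=\mathbb E_{\mathbb Q}[S_t;G]. \tag{5}$$

Since $S_t>0$, the measures $\mathbb P(\,\cdot\mid T>t)$ and $\mathbb Q$ are equivalent on $\mathcal Z_t$. Path properties and the semimartingale property before the explosion may therefore be checked under $\mathbb Q$.

### 2.1 The filter as an integral over scales

Extend $z$ to negative times by an auxiliary independent Brownian motion. For real $n\ge0$ and $q\ge0$, define

$$Y_n(t)=\int_{t+e^{-n}-1}^{t}(t+e^{-n}-s)^{-1/2}dz_s,\qquad \kappa_q=\frac{2+\gamma^2-q}{2\gamma}.$$

The variable $Y_n(t)$ measures the evidence at time $t$ for an explosion at time $t+e^{-n}$. Under $\mathbb Q$ it has variance $n$, and the field is stationary in $t$.

**Lemma 1.** *For every continuous path $z$ and every $q\ge0$, there are continuous, strictly positive functions $R_q$ on $(0,\infty)$ and $W_q$ on $(0,\infty)\times[0,1]$ such that*

$$\rho_t(x^q)=R_q(t)+\int_0^\infty e^{\gamma(Y_n(t)-\kappa_qn)}\,W_q(t,e^{-n})\,dn. \tag{6}$$

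*Proof.* Fix a horizon $t_1$ and put $L=1+\max_{[0,t_1+1]}|b|$. For $\theta\le t_1+1$, let $x^\theta$ be the solution that explodes at $\theta$. Write $v=\theta-s$ and $y=(x_s^\theta/\gamma)^2$. By (3), $1/y=\int_s^\theta(m_u/m_s)\,du$, which lies between $(1-e^{-2Lv})/2L$ and $(e^{2Lv}-1)/2L$. Hence

$$|y-1/v|\le2L. \tag{7}$$

The difference $\Delta_s=x_s^\theta-\gamma v^{-1/2}$ satisfies $\dot\Delta_s=\gamma\big(b_s\sqrt y+\frac12(y^{3/2}-v^{-3/2})\big)$. Thus

$$|\Delta_s|\le2\gamma L\sqrt v,\qquad |\dot\Delta_s|\le CL(v^{-1/2}+L^{1/2}). \tag{8}$$

It follows from (7) and (8) that

$$\mathcal D(t,\theta)=\Delta_tz_t-\int_0^tz_s\dot\Delta_s\,ds-\frac{\gamma^2}2\int_0^t\Big(y-\frac1v\Big)ds$$

extends continuously to $0<t\le\theta$. It is bounded by $CL^{3/2}(1+\max_{[0,t_1+1]}|z|)$.

In (4), restrict to $T=\theta=t+r$ with $0<r\le1$, and substitute $r=e^{-n}$. This gives the integral in (6), with

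$$W_q(t,r)=\theta^{-\gamma^2/2}\exp\Big(\gamma\int_0^{\theta-1}\frac{dz_s}{\sqrt{\theta-s}}\Big)\;\mathbb E^x\Big[p_\xi(\theta)\,(\sqrt r\,x_t^\theta)^q\,e^{\mathcal D(t,\theta)}\Big].$$

The integral from $0$ to $\theta-1$ is oriented, and its kernel is non-singular. Moreover, $p_\xi(\theta)\le Ce^{CL}$, and $\sqrt r\,x_t^\theta$ is at most $C\sqrt L$ and tends to $\gamma$ as $r\to0$. By (H1) and dominated convergence, $W_q$ is continuous and positive up to $r=0$.

The remaining term is $R_q(t)=\mathbb E^x[x_t^q\Lambda_t;T>t+1]$. On this event, (3) gives $x_s^2\le CL$ and $|\dot x_s|\le CL^{3/2}$ for $s\le t$. The same domination therefore applies. ∎

Put $J_\kappa(t)=\int_0^\infty e^{\gamma(Y_n(t)-\kappa n)}dn$. Let $K^\theta$ be the path that vanishes at $0$ and has derivative $(\theta-s)^{-1/2}1_{\{0<\theta-s<1\}}$. The following facts are proved in Appendix A. Part (e) is a known consequence of chaos theory.

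**Proposition 2.** *Let $I=[t_0,t_1]$ with $t_0<t_1$. Under $\mathbb Q$:*

*(a) Almost surely, the integral $J_{\sqrt2}$ converges uniformly on $I$.*

*(b) If $\gamma>\sqrt2$, then almost surely $\int_I\int_0^\infty e^{\,n+\gamma(Y_n(t)-\sqrt2n)}dn\,dt<\infty$.*

*(c) If $0<\kappa<\sqrt2$, then almost surely $\{t\in I:J_\kappa(t)=\infty\}$ has Hausdorff dimension $1-\kappa^2/2$.*

*(d) For fixed $t$, almost surely $Y_n(t)=o(n)$ and $J_0(t)=\infty$.*

*(e) If $\gamma<\sqrt2$ and $N$ is a $\mathbb Q$-null set, then $\mathbb Q(z+\gamma K^\theta\in N)=0$ for almost every $\theta$.*

Note that

$$\kappa_q\ge\sqrt2\iff q\le(\gamma-\sqrt2)^2. \tag{9}$$

For such $q$, Lemma 1 and part (a) show that $\rho_t(x^q)$ is finite and continuous on $(0,\infty)$. In particular, $S$ is finite, positive and continuous there for every $\gamma$.

### 2.2 Stochastic evolution of conditional moment

**Theorem 3.** *Assume (H1) and (H2). Let $q>0$ and $I=[t_0,t_1]$ with $0<t_0<t_1$, and work under $\mathbb P(\,\cdot\mid T>t_1)$. Exactly one of the following cases occurs.*

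*(i) If $\gamma\ge\sqrt2+\sqrt q$, then $\pi_t(x^q)$ is a continuous $(\mathcal Z_t)$-semimartingale on $I$, and*

$$d\pi_t(x^q)=q\,\pi_t(bx^q+cx^{q+2})\,dt+\big(\pi_t(x^{q+1})-\pi_t(x^q)\pi_t(x)\big)\big(dz_t-\pi_t(x)dt\big). \tag{10}$$

*(ii) If $(\gamma-\sqrt2)^2<q<2+\gamma^2$, then $\pi_t(x^q)$ is almost surely finite at each fixed time. However, almost surely the set $\{t:\pi_t(x^q)=\infty\}$ has Hausdorff dimension*

$$1-\frac{(2+\gamma^2-q)^2}{8\gamma^2}$$

*in every open subinterval of $I$. Every modification of the process is almost surely unbounded on every such subinterval.*

*(iii) If $\gamma\le\sqrt2-\sqrt q$, then $\pi_t(x^q)$ is finite and continuous on $I$, but it is not a $(\mathcal Z_t)$-semimartingale on $I$.*

*(iv) If $q\ge2+\gamma^2$, then $\pi_t(x^q)=\infty$ almost surely at each fixed time.*

Equation (10) is the exact counterpart of equation (18) of NBS. It keeps the coloured noise term $\pi_t(bx^q)$ and makes no Markov approximation.

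*Proof.* We work under $\mathbb Q$.

**Cases (ii) and (iv).** These correspond to $0<\kappa_q<\sqrt2$ and $\kappa_q\le0$ respectively. By Lemma 1, $\pi_t(x^q)=\infty$ exactly when $J_{\kappa_q}(t)=\infty$. Apply Proposition 2(d), and apply 2(c) on all intervals with rational endpoints.

By (6), the moment is lower semicontinuous. In case (ii), each set $\{t:\pi_t(x^q)>k\}$ is therefore open and dense. The moment is thus unbounded along the rational times of every subinterval, and so is any modification.

**Case (i).** Let $l\in\{0,q\}$. By (9), $\rho_t(x^l)$ is continuous. Since $\gamma\kappa_{l+2}=\gamma\kappa_l-1$ and $\gamma>\sqrt2$, Proposition 2(b) gives $\int_I\rho_t(x^{l+2})dt<\infty$. Also,

$$\rho_t(x^{l+1})^2\le\rho_t(x^l)\rho_t(x^{l+2}),\qquad |b|x^l\le|b|^{1+l/2}+x^{l+2},$$

and $\mathbb E_{\mathbb Q}\rho_t(|b|^{1+l/2})\le\mathbb EL^{1+l/2}$. Hence, almost surely,

$$\int_I\big[\rho_t(|b|x^l+x^{l+2})+\rho_t(x^{l+1})^2\big]dt<\infty. \tag{11}$$

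Take $\phi_R(x)=x^l\chi(x/R)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. On $\{t<T,\ x_t\le2R\}$, formula (3) gives

$$\int_0^tx_s^2ds=\gamma^2\log\Big(1+\frac{A_tx_t^2}{\gamma^2m_t}\Big)\le C_RL,$$

so $\mathbb E_{\mathbb Q}\Lambda_t^2\le e^{C_RL}$ there. We may therefore apply Itô's formula to $\phi_R(x_t)\Lambda_t$, which vanishes near $T$, and average by the stochastic Fubini theorem:

$$d\rho_t(\phi_R)=\rho_t\big((b+cx^2)x\phi_R'\big)dt+\rho_t(x\phi_R)\,dz_t.$$

Both $|\phi_R|$ and $|x\phi_R'|$ are at most $Cx^l$, uniformly in $R$. By (11) and dominated convergence for ordinary and stochastic integrals,

$$d\rho_t(x^l)=l\,\rho_t(bx^l+cx^{l+2})\,dt+\rho_t(x^{l+1})\,dz_t.$$

Itô's formula for the quotient of the cases $l=q$ and $l=0$ gives (10).

**Case (iii).** Here $\gamma<\sqrt2$ and $q<2$, and continuity follows from (9). The process $S$ is a positive continuous supermartingale. It thus suffices to show that $Z_t=\rho_t(x^q)$ is not a semimartingale. We shall show that a large downward increment of $z$ predicts a rise of $Z$ which no drift of finite variation can supply.

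*Step 1: two sums.* Let $s_i=t_0+i\delta$, with $\delta=(t_1-t_0)/k$ and $k$ large. Fix $y\in\mathbb R$. For $0\le i<k$ put

$$G_i=\{z_{s_i}-z_{s_i-\delta}\le y\sqrt\delta\},$$

$$D_i=\mathbb E^x[x_{s_i}^q\Lambda_{s_i};\,s_i<T\le s_{i+2}],\qquad U_i=\mathbb E^x[x_{s_{i+1}}^q\Lambda_{s_{i+1}};\,s_{i+1}<T\le s_{i+2}].$$

Let $\Phi$ be the standard normal distribution function, and let $\psi(w)=2\gamma(\sqrt{w+1}-\sqrt w)$. Consider a signal path with $T=s_i+w\delta$, $0<w\le2$. Girsanov's theorem and (8) give

$$\mathbb E_{\mathbb Q}[\Lambda_t;G_i]=\Phi\big(y-\psi(w)+O(L\delta)\big),\qquad s_i\le t<T.$$

Also $\sum_i\delta\,p_\xi(s_i+w\delta)\to\int_Ip_\xi$. Since $q<2$, estimate (7) and dominated convergence yield, as $\delta\to0$,

$$\delta^{q/2}\sum_i\mathbb E_{\mathbb Q}[U_i-D_i;G_i]\to\gamma^q\,\mathbb P(T\in I)\int_0^2\big((w-1)^{-q/2}1_{\{w>1\}}-w^{-q/2}\big)\Phi(y-\psi(w))\,dw. \tag{12}$$

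The function $\psi$ is strictly decreasing. The part of the integral over $(0,1)$ is at least $-C\,\Phi(y-\psi(1))$. The part over $(1,2)$ is at least $C^{-1}\Phi(y-\psi(3/2))$. The latter dominates as $y\to-\infty$. Fix $y$ so that the limit in (12) is strictly positive.

*Step 2: uniform integrability.* Given $\xi$ and $T=\theta$, estimate (8) and the Cameron-Martin theorem show that the law of the observations is equivalent to the $\mathbb Q$-law of $z+\gamma K^\theta$. By Proposition 2(e) and (5), $\mathbb P\ll\mathbb Q$ on every $\mathcal Z_t$. By (5) again, $S$ is dominated by the density martingale. So $S$ is of class (D) on bounded intervals.

The discrete compensators of such a supermartingale are uniformly integrable (Karatzas and Shreve 1991, proof of Theorem 1.4.10). This applies to

$$\Gamma_\delta=\sum_i\big(S_{s_{i+1}}-\mathbb E_{\mathbb Q}[S_{s_{i+2}}\mid\mathcal Z_{s_{i+1}}]\big)=\sum_i\mathbb E^x[\Lambda_{s_{i+1}};\,s_{i+1}<T\le s_{i+2}].$$

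Split $U_i$ according to whether $T-s_{i+1}$ exceeds $\varepsilon\delta$. By (7), $\delta^{q/2}\sum_iU_i$ is at most $C\varepsilon^{-q/2}\Gamma_\delta$ plus a non-negative variable of mean at most $C(\varepsilon^{1-q/2}+\delta^{q/2})$. Consequently, for any events $E_K$ with $\mathbb Q(E_K)\to0$,

$$\lim_{K\to\infty}\limsup_{\delta\to0}\ \mathbb E_{\mathbb Q}\Big[\delta^{q/2}\sum_iU_i;\,E_K\Big]=0. \tag{13}$$

*Step 3: contradiction.* Suppose $Z$ is a continuous semimartingale on $I$. Let $\sigma_K$ be the first time at which the modulus of its local martingale part, or the variation of its drift, reaches $K$. Both are started from zero at $t_0$. Then $\mathbb Q(\sigma_K<t_1)\to0$. With $\tau_i=(\sigma_K\wedge s_{i+1})\vee s_i$, optional stopping gives

$$\sum_i\mathbb E_{\mathbb Q}[Z_{\tau_i}-Z_{s_i};G_i]\le K.$$

Put $F^i_t=\mathbb E^x[x_t^q\Lambda_t;T>s_{i+2}]$. Then

$$Z_{s_i}=F^i_{s_i}+D_i,\qquad Z_{\tau_i}\ge F^i_{\tau_i}+U_i1_{\{\sigma_K\ge t_1\}}.$$

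Since $\frac d{dt}x^q=qx^q(b+cx^2)\ge-CL^{1+q/2}$, optional stopping for $\Lambda$ gives

$$\mathbb E_{\mathbb Q}[F^i_{\tau_i}-F^i_{s_i};G_i]=\mathbb E^x\mathbb E_{\mathbb Q}\big[\Lambda_{s_{i+1}}(x^q_{\tau_i}-x^q_{s_i});\,G_i,\,T>s_{i+2}\big]\ge-C\delta.$$

Combining these relations, we obtain

$$\sum_i\mathbb E_{\mathbb Q}[U_i-D_i;G_i]\le K+C+\mathbb E_{\mathbb Q}\Big[\sum_iU_i;\,\sigma_K<t_1\Big].$$

Multiply by $\delta^{q/2}$, let $\delta\to0$, and then let $K\to\infty$. By (13), the limit in (12) is at most zero. This contradicts the choice of $y$. ∎

Define the conditional variance as $\frac12\iint(x-x')^2\pi_t(dx)\pi_t(dx')$, so that it has a meaning even when the mean is infinite.

**Corollary 4.** *In the setting of Theorem 3, the conditional mean is a semimartingale if and only if $\beta\ge(6+4\sqrt2)a\varphi_\eta$. The conditional variance is a semimartingale if and only if $\beta\ge16a\varphi_\eta$. Below this value, the variance is infinite on a dense set of times of dimension $1-\beta/(16a\varphi_\eta)$.*

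*Proof.* The variance is infinite exactly when $\pi_t(x^2)$ is. It is lower semicontinuous by Fatou's lemma, so its unboundedness passes to modifications. Apply Theorem 3 with $q=1$ and $q=2$. ∎

### 2.3 Conditional moments near the explosion

**Theorem 5.** *Assume (H1) and (H2), and let $0<q<2+\gamma^2$. On $\{T<\infty\}$, in probability as $\varepsilon\to0$,*

$$\frac{\log\pi_{T-\varepsilon}(x^q)}{\log(1/\varepsilon)}\to\frac{(\gamma^2+q-2)^+-(\gamma^2-2)^+}{2}.$$

*Proof.* Condition on $\xi$ and $T=\theta$. By the equivalence of laws used in Step 2 above, we may take the observations to be a Brownian motion plus $\gamma K^\theta$. Put $N=\log(1/\varepsilon)$ and $r=e^{-n}$. The shift adds to $Y_n(\theta-\varepsilon)$ the quantity

$$\gamma\int_0^{1-\max(r,\varepsilon)}\frac{dv}{\sqrt{(v+r)(v+\varepsilon)}}=\gamma\min(n,N)+O(1),$$

uniformly in $n$ and $N$.

Fix $\delta>0$. By Proposition 2(d) and stationarity, the Brownian contribution is bounded in modulus by $\delta n+\Xi$, where $\Xi$ is finite and its law does not depend on $\varepsilon$. Insert these bounds into (6), use $\kappa_q>0$, and let $\delta\to0$ after $N\to\infty$. This gives, in probability,

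$$N^{-1}\log\rho_{\theta-\varepsilon}(x^q)\to(\gamma^2-\gamma\kappa_q)^+=\tfrac12(\gamma^2+q-2)^+.$$

Subtract the same statement for $q=0$. ∎

The conditional mean thus has exponent $0$ for $\gamma\le1$, and exponent $(\gamma^2-1)/2$ for $1<\gamma<\sqrt2$. For $\gamma\ge\sqrt2$ it has the exponent $1/2$ of the state itself.

## 3. The second-order filter for the Duffing system

NBS describe the colour by the constants $\mu_1,\mu_2$, which equal $2D$ and $D\tau_{cor}$ for the OU process. In the units of (2), their equations (27)-(28) for the approximate mean $u_t$ and variance $P_t$ read

$$du=(\lambda u+c_1u^3+3c_1Pu)\,dt+P(dz-u\,dt), \tag{14}$$

$$\dot P=(2\lambda+\nu_1)P+\nu_1u^2+c_2u^2P+c_3u^4-P^2. \tag{15}$$

Here $\lambda=-\alpha/\beta$, $\nu_j=\mu_j/\beta^2$, and

$$c_1=c(1-2\nu_2),\qquad c_2=6c(1+2\nu_2),\qquad c_3=4c\nu_2.$$

**Theorem 6.** *Suppose $\gamma\ge4$, $\mu_1\ge0$, $0<\mu_2\le\beta^2/4$ and $P_0>0$. Drive (14)-(15) by the observations of (1). Then, almost surely on $\{T<\infty\}$, the solution exists on $[0,T)$, and $u_t$ and $P_t$ have finite limits as $t\uparrow T$.*

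*Proof.* *Step 1: the filter under pure noise.* By (15), $P$ stays positive as long as the solution exists. Put $w=u^2/P$ and

$$\mathcal E=6P+u^4/P=P(6+w^2)\ge u^2+P.$$

Under $\mathbb Q$, Itô's formula shows that the drift of $\mathcal E$ is at most $P^2\Pi(w)+C\mathcal E$, where

$$\Pi(w)=-6+6(1+c_2)w-3(1-4c)w^2-(c_2-4c_1)w^3-c_3w^4.$$

The hypotheses give $c\le1/32$ and $c_2\le9/32$, so $(1+c_2)^2<2(1-4c)$. The first three terms of $\Pi$ therefore have a strictly negative sum. Moreover, $c_2>4c_1$ and $c_3>0$. Hence $\Pi(w)\le-2k(6+w^2)^2$ on $[0,\infty)$ for some $k>0$.

The drift of $\mathcal E$ is thus at most $C-k\mathcal E^2$, and the filter does not explode under $\mathbb Q$. The drift of $t^2\mathcal E_t$ is at most $1/k+Ct^2$. Localisation and Fatou's lemma give, uniformly in the initial state,

$$\mathbb E_{\mathbb Q}\mathcal E_t\le C/t,\qquad 0<t\le1. \tag{16}$$

Now fix a signal path with $T<\infty$. Constants may depend on it. Put $r=T-t$, so that $x_t\le Cr^{-1/2}$. On each $[0,t]$ with $t<T$, the law of $z$ is equivalent to $\mathbb Q$. Hence the filter exists on $[0,T)$.

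*Step 2: a filter that lags far enough may never recover.* Under the true law, the drift of $F=1+u^2+P$ is at most $C(F^2+F^{3/2}r^{-1/2})$. Choose $\delta>0$ so that this is at most $F/(4r)$ whenever $rF\le2\delta$.

Start at a time when $rF\le\delta$, and stop when $r^{1/4}F$ has doubled. Until then $rF\le2\delta$, so the stopped process $r^{1/4}F$ is a positive supermartingale. With conditional probability at least $1/2$ it does not double before $T$.

On that event $F=O(r^{-1/4})$. All drifts in (14)-(15), including the term $Px$, are then $O(r^{-3/4})$, and $\int^TP^2dt<\infty$. So $u$ and $P$ have finite limits.

*Step 3: such lags occur.* Let $t_j=T-\varepsilon^j$, where $\varepsilon<1/2$ and $j$ is large. Let $G$ be the event that $rF\le\delta$ at time $t_{j+1}$. By (16), $\mathbb E_{\mathbb Q}[\varepsilon^{j+1}F_{t_{j+1}}\mid\mathcal Z_{t_j}]\le C\varepsilon$. Fix $\varepsilon$ so small that $\mathbb Q(G\mid\mathcal Z_{t_j})\ge1/2$. Girsanov's theorem and the Cauchy-Schwarz inequality then give

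$$\mathbb P(G\mid\mathcal Z_{t_j},x)\ge\tfrac14\exp\Big(-\int_{t_j}^{t_{j+1}}x_s^2ds\Big)\ge\tfrac14\varepsilon^C.$$

By Step 2, the conditional probability of finite limits, given $\mathcal Z_{t_j}$ and $x$, is at least $\varepsilon^C/8$ for all large $j$. By Lévy's zero-one law, the limits exist and are finite almost surely. ∎

For these parameters the exact equations for the first two moments are valid, and the exact mean grows with exponent $1/2$. The approximate filter nevertheless loses the state. The theorem gives no bound on how large $u_t$ becomes before this happens.

## 4. Numerical values of the thresholds

The thresholds depend only on $\beta/(a\varphi_\eta)=2\gamma^2$. They do not depend on $\alpha$, or on the intensity or correlation time of the input noise. The following values come from Theorem 3 and Corollary 4. No simulation is involved.

| $\beta/(a\varphi_\eta)$ | Conditional mean | Conditional variance |
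|---|---|---|
| at most $6-4\sqrt2\approx0.34$ | continuous, not a semimartingale | infinite on a dense set |
| strictly between $6-4\sqrt2$ and $6+4\sqrt2\approx11.66$ | infinite on a dense set | infinite on a dense set |
| at least $6+4\sqrt2$, below $16$ | satisfies (10) | infinite on a dense set |
| at least $16$ | satisfies (10) | continuous semimartingale |

In the third row the mean obeys its equation, although the gain in that equation is infinite on a dense set of times.

All four parameter sets of NBS have $\beta/(a\varphi_\eta)=1000$. Thus $\gamma^2=500$ and $(\gamma-\sqrt2)^2\approx438.75$. For an initial law satisfying (H2), the moment equations of integer order hold up to order $438$. Orders $439$ to $501$ fall under case (ii), and higher orders under case (iv).

The same sets have $0<\mu_2/\beta^2\le2.5\times10^{-8}$, so Theorem 6 applies to each of them. For an initial state of order one, the time scale of the explosion is $\beta/a\ge10^6$, so this does not conflict with simulations over short horizons. It does show that a bounded estimate is no evidence that this filter follows the state.

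## 5. Conclusion

Under (H1) and (H2), the conditional moment of order $q$ of the exploding Duffing system obeys its stochastic evolution equation exactly when $\gamma\ge\sqrt2+\sqrt q$. For any parameters, only finitely many equations of the integer moment hierarchy are therefore valid. The others fail in one of three ways: the moment is continuous but not a semimartingale, it is infinite at exceptional times, or it is almost surely infinite at each fixed time. Under the conditions of Theorem 6, the second-order filter stays bounded up to the explosion. The proofs use the explicit solution (3), and other drifts, sensors and vector systems are not treated.

## Appendix A: *The logarithmically correlated field*

We prove Proposition 2, working under $\mathbb Q$.

**Preliminaries.** Put $V_n(t)=Y_n(t)-\sqrt2n$ and $B_n(\theta)=V_n(\theta-e^{-n})$. For fixed $\theta$, the process $n\mapsto B_n(\theta)$ is a Brownian motion from $0$ with drift $-\sqrt2$. For an integer $j\ge0$, let $O_j(\theta)$ be the oscillation of $V$ on the box

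$$\mathcal B_j(\theta)=\{(l,t):j\le l\le j+1,\ |t-\theta|\le2e^{-j}\}.$$

On this box, the Itô isometry gives

$$\operatorname{var}\big(Y_l(t)-Y_{l'}(t')\big)\le C\big(|l-l'|+e^j|t-t'|\big).$$

Dudley's bound and the Borell-TIS inequality therefore yield, uniformly in $j$ and $\theta$,

$$\mathbb Q(O_j(\theta)>y)\le Ce^{-y^2/C}. \tag{A1}$$

Let $(l,t)\in\mathcal B_j(\theta)$ and $0\le\varepsilon\le e^{-j}$. Then the $L^2$ inner product satisfies

$$\big\langle\text{kernel of }Y_l(t),\ (\theta-s)^{-1/2}1_{\{\varepsilon<\theta-s<1\}}\big\rangle=j+O(1). \tag{A2}$$

Indeed, for $v=\theta-s$ in $[6e^{-j},1-3e^{-j}]$, the product of the kernels is $v^{-1}(1+O(e^{-j}/v))$. The remaining values of $v$ contribute $O(1)$.

For given $n$ and $\theta$, define $d\tilde{\mathbb Q}=e^{\,n+\sqrt2B_n(\theta)}d\mathbb Q$. Under $\tilde{\mathbb Q}$, the process $(B_l(\theta))_{l\le n}$ is a standard Brownian motion. By (A2), the shift of the field has bounded oscillation on each $\mathcal B_j(\theta)$ with $j\le n$. Hence (A1) also holds under $\tilde{\mathbb Q}$ for these $j$.

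For $K\ge1$, let $E=E(n,\theta,K)$ be the event $\max_{l\le n}B_l(\theta)\le K$. By the reflection principle, the $\tilde{\mathbb Q}$-density of $B_n$ on $E$ at the point $K-w$ is at most $Kwn^{-3/2}$. Thus, for $g>0$,

$$\tilde{\mathbb E}[e^{gB_n};E]\le C_g\,Ke^{gK}\min(1,n^{-3/2}). \tag{A3}$$

Put $I'=[t_0,t_1+1]$. For each integer $n\ge1$, choose an $e^{-n}$-dense set $\Theta_n\subset I'$ with at most $Ce^n$ points. Change measure, apply Hölder's inequality with exponents $5/4$ and $5$, and use (A1) and (A3). For real $y$ this gives

$$\begin{aligned}\sum_{\theta\in\Theta_n}\mathbb Q\big(E,\ B_n(\theta)+O_n(\theta)\ge y\big)&\le Ce^{-2y}\,\tilde{\mathbb E}\big[e^{(2-\sqrt2)B_n+2O_n};E\big]\\&\le CKe^{(2-\sqrt2)K-2y}\,n^{-6/5}.\end{aligned} \tag{A4}$$

**A barrier.** Let $\Omega_K$ be the event that $B_l(\theta)\le K$ for all $l\ge0$ and $\theta\in I'$. If it fails, take the least integer $n$ for which it fails at some $l\in[n,n+1]$. By continuity, the probability that $n=0$ tends to zero as $K\to\infty$. If $n\ge1$, one of the events in (A4) occurs with $y=K$. These events have total probability at most $CKe^{-\sqrt2K}$. Hence $\mathbb Q(\Omega_K)\to1$.

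**Proof of (b).** Substitute $\theta=t+e^{-n}$. The expectation of the double integral on $\Omega_K$ is at most

$$|I'|\int_0^\infty\tilde{\mathbb E}\big[e^{(\gamma-\sqrt2)B_n};E\big]dn,$$

which is finite by (A3).

**Proof of (a).** Put $\bar V_j(t)=\max_{j\le l\le j+1}V_l(t)$. If $|t-\theta|\le e^{-n}$ and $j\le n$, then $\bar V_j(t)\le B_j(\theta)+O_j(\theta)$. Use (A4) with $y=-\frac1{20}\log n$, and apply the Borel-Cantelli lemma on each $\Omega_K$. Almost surely, for all large $n$,

$$\max_{t\in I}\bar V_n(t)\le-\tfrac1{20}\log n. \tag{A5}$$

This bound alone is too weak for small $\gamma$. We also show that, at any one time $t$, few scales come close to it. Put $H=H_n=(\log n)^2$. We claim that almost surely, for all large $n$ and all $t\in I$,

$$\bar V_n(t)\ge-H\quad\Longrightarrow\quad\#\{j\le n:\bar V_j(t)\ge-H\}\le H^5. \tag{A6}$$

On $\Omega_K$, a failure of (A6) gives some $\theta\in\Theta_n$ with $B_n+O_n\ge-H$ for which one of the following holds:

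- $\max_{j\le n}O_j>H$;
- $E$ occurs, and $B_j\in[-2H,K]$ at more than $H^5$ integer times $j\le n$.

The first event has $\tilde{\mathbb Q}$-probability at most $Cne^{-H^2/C}$. For $H\ge K$, a Brownian motion started in $[-2H,K]$ crosses $K$ within time $H^2$ with probability bounded away from zero. By the strong Markov property, the second event has $\tilde{\mathbb Q}$-probability at most $Ce^{-H^3/C}$.

Since $e^{-\sqrt2B_n}\le e^{\sqrt2(H+O_n)}$, the change of measure and the Cauchy-Schwarz inequality bound the total $\mathbb Q$-probability by $C\sqrt n\,e^{\sqrt2H-H^2/C}$. This is summable in $n$, which proves (A6).

Now consider a block $N\le j<2N$ with $N$ large. Apply (A6) at the last index of the block for which $\bar V_j(t)\ge-H_N$, if there is one. It shows that there are at most $H_{2N}^5$ such indices. Together with (A5),

$$\sup_{t\in I}\sum_{N\le j<2N}e^{\gamma\bar V_j(t)}\le H_{2N}^5N^{-\gamma/20}+Ne^{-\gamma H_N}.$$

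The right-hand side is summable over $N=2^k$, which proves (a).

**Proof of (d).** Gaussian tails, (A1) and the Borel-Cantelli lemma give $Y_n(t)=o(n)$. By Jensen's inequality, $\int_0^Ne^{\gamma Y_n(t)}dn\ge N$ whenever $\int_0^NY_n(t)dn\ge0$. The latter has probability $1/2$, so $\mathbb Q(J_0(t)=\infty)\ge1/2$.

For any $\delta>0$, the increments of $z$ before $t-\delta$ contribute to $Y_n(t)$ an amount bounded in $n$. Blumenthal's zero-one law, applied to $z$ run backwards from $t$, now gives probability one.

**Proof of (c) and (e).** The generalised Gaussian field $X(\theta)=\int\dot K^\theta_s\,dz_s$ is stationary. At distance $h$ its covariance is

$$\log^+(1/h)+2\log\big(1+\sqrt{(1-h)^+}\big).$$

We use the following known facts for a stationary covariance equal to $\log^+(1/h)$ plus a bounded continuous function. Let $0<\kappa<\sqrt2$, and let $X_\delta$ be a smooth mollification of $X$.

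- The measures $\exp(\kappa X_\delta-\frac{\kappa^2}2\operatorname{var}X_\delta)\,d\theta$ converge to a random measure $M_\kappa$, and the mass of each bounded interval converges in $L^1$ (Berestycki 2017, Theorem 1.1).
- Almost surely, $M_\kappa$ charges every open interval and gives no mass to any set of Hausdorff dimension less than $1-\kappa^2/2$ (Kahane 1985; Rhodes and Vargas 2014, Sections 2.1 and 3.2).

Apply the Cameron-Martin formula to the mollified measures and a bounded continuous function of $z$. The mollified shifts converge uniformly to $K^\theta$. Passing to the limit and using a monotone class argument, we obtain, for all measurable $\Psi\ge0$,

$$\mathbb E_{\mathbb Q}\int\Psi(z,\theta)\,M_\kappa(d\theta)=\int\mathbb E_{\mathbb Q}\Psi(z+\kappa K^\theta,\theta)\,d\theta. \tag{A7}$$

Taking $\kappa=\gamma$ and $\Psi=1_N(z)$ proves (e).

For (c), let $\kappa<\kappa'<\sqrt2$. By (A7), (A2) and (d), almost surely $Y_n(t)/n\to\kappa'$ for $M_{\kappa'}$-almost every $t$. At these times $J_\kappa(t)=\infty$. The dimension is therefore at least $1-\kappa'^2/2$, and we let $\kappa'\downarrow\kappa$.

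Conversely, let $0<\kappa''<\kappa$. If $J_\kappa(t)=\infty$, then $Y_l(t)>\kappa''l$ for arbitrarily large $l$. By Gaussian tails and (A1), the expected number of $\theta\in\Theta_n$ with $\max_{\mathcal B_n(\theta)}Y>\kappa''n$ is at most $e^{n(1-\kappa''^2/2)+o(n)}$. The intervals of radius $e^{-n}$ about these points cover each such $t$ infinitely often. For $d>1-\kappa''^2/2$, the sum of the $d$-th powers of their lengths has finite expectation. The dimension is thus at most $1-\kappa''^2/2$, and we let $\kappa''\uparrow\kappa$. ∎
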